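# Learning from What Others Leave Behind: The Price of Decentralization in Restless Bandits with Weak Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the exogenous restless bandit, in which $M$ distributed players share $N$ Markovian arms that move only when played. The players exchange no information and learn nothing reliable from collisions. For i.i.d. arms with gap $\Delta$, the centralized regret $\tilde O(1/\Delta)$ is known to be unattainable over a horizon $T$: the smallest additive penalty is of order $\sqrt T$. We ask how much memory the arms need for this obstruction to disappear. If the $M$th best arm has memory $\rho$, measured by the difference between its first two autocovariances, one policy achieves regret $\tilde O(\min\{\sqrt T,\,1/\Delta+1/\rho\})$. It knows neither $\Delta$ nor $\rho$, and with high probability it never collides. The penalty $1/\rho$ is optimal, although sending one bit through such an arm can take $1/\rho^2$ slots. More generally, we determine all achievable gap-dependent guarantees up to factors polynomial in $N$ and $\log T$. They are those of the i.i.d. problem with the horizon cut to $\min\{T,\rho^{-2}\}$, plus the centralized regret. If the memory may sit in an arbitrary arm, the optimal penalty rises to $1/\rho^2$.

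## I. Introduction

### A. Decentralized Bandits with i.i.d. Rewards

In a decentralized multi-armed bandit, each of $M$ players repeatedly chooses one of $N$ arms from its own observations, and reward is lost when two players choose the same arm. Let $\Delta$ be the gap between the $M$th and $(M+1)$th largest reward means. A central controller achieves regret $\tilde O(1/\Delta)$ for all $\Delta$ at once. Distributed players can do the same if they can signal through deliberate collisions [6]–[9].

Without such signals they cannot. Bubeck, Budzinski and Sellke [11] achieved regret $\tilde O(\sqrt T)$ with no collisions. Liu and Sellke [12] then showed that the optimal guarantees are indexed by sequences $1=\Delta_0>\dots>\Delta_J=T^{-1/2}$, with regret about $1/(\Delta_j\Delta_{j+1})$ for $\Delta\in(\Delta_{j+1},\Delta_j]$. In particular, a guarantee $\tilde O(1/\Delta)+F$ forces $F=\tilde\Omega(\sqrt T)$. We call the smallest possible $F$ the *price of decentralization*.

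### B. The Exogenous Restless Model with Weak Memory

Liu, Liu and Zhao [1] introduced the *exogenous restless model*. Each arm is a Markov chain that is frozen when nobody plays it. To one player the arm looks restless, because others move it between that player's visits. Their policy neutralizes this effect by playing each arm for long periods.

The effect also carries information. A player who leaves an arm for one slot finds that it has made two transitions if somebody else played it, and one otherwise. If the two cases differ by $\rho$, about $\rho^{-2}$ repetitions tell them apart. We ask what this weak signal is worth. For a long horizon, the answer is as follows.

| Memory of the arms | Price of decentralization |
|---|---|
| None | $\tilde\Theta(\sqrt T)$, by [11], [12] |
| At least $\rho$ in some arm | $\tilde\Theta(1/\rho^2)$, by Theorem 3 |
| At least $\rho$ in the $M$th best arm, or in every arm | $\tilde\Theta(1/\rho)$, by Theorems 1 and 2 |

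In the last case we obtain the whole Pareto frontier: the sequence of [12] stops at $\max\{\rho,T^{-1/2}\}$.

The rate $1/\rho$ comes from signaling rarely and cheaply. Suppose the undecided arms have means within $w$ of each other, and the players split them at a common random threshold. Their own samples settle the split to precision $\rho$, unless some mean is within $\rho$ of the threshold. This happens with probability about $\rho/w$, and only then is a message needed. The message lasts $\rho^{-2}$ slots. It is written on an undecided arm, so it costs only $w$ per slot. The product is $1/\rho$ at every scale $w$.

The difficulty is that the players do not know whether the others are stuck, or whether the memory is strong enough to use. Our policy lets one player infer both facts from its own samples. The others listen without changing their actions.

### C. Related Work

Centralized learning with rested Markovian arms was studied by Anantharam, Varaiya and Walrand [2] and by Moulos [3]. The decentralized policy of [1] has logarithmic regret given a lower bound on the gaps, with a coefficient proportional to the inverse square of that bound. Later decentralized policies for Markovian rewards use explicit messages [4] or collision indicators [5].

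The closest works are [10]–[12], which concern i.i.d. arms. We take from [11] the random cuts, the tree of partial decisions, and the idea of seating the players compatibly at a node and its child. The restarts at prescribed gap scales and the topological lower bound follow [12]. We prove the versions that we need. Announcements by a leader are standard in collision-based protocols such as [7].

Communication through the state of a known Markov decision process was studied by Wu, Chen and Gündüz [13]. To our knowledge, the finite-horizon value of arm memory for decentralized learning has not been determined before.

### D. Applications

The model describes shared resources whose condition changes with use, such as machines that wear or the competing investments discussed in [1]. Our results show that weak serial dependence in such a resource can replace a control channel. It is most useful in the resource that is only just worth using.

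### E. Notations and Organization

The letters $c,C$ denote positive absolute constants that may change from line to line. Tildes hide factors polynomial in $N$, $\log T$ and the mixing bound $\tau$ defined below. Sec. II gives the model, the policy and its regret. Sec. III gives the lower bounds, and Sec. IV concludes. Proofs are in the appendices.

## II. Learning with Memory in the Marginal Arm

### A. Problem Formulation

Let $2\le M<N$ and $T\ge4$. Arm $a$ is an irreducible aperiodic Markov chain on a finite subset of $[0,1]$, and its state is its reward. Its transition matrix $P_a$ and initial state are unknown. An arm is *engaged* in a slot if at least one player chooses it. An engaged arm makes one transition, independently of everything else. Other arms do not move.

A player who is alone on an arm observes its state. There is no collision indicator, and guarantees must hold whatever colliding players observe.

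The players have indexes $1,\dots,M$, a global clock and, as in [11], [12], a shared random seed. They know $T$ and a number $\tau\ge1$ such that every arm satisfies
$$\sum_{n\ge0}\max_{x,y}\|P_a^n(x,\cdot)-P_a^n(y,\cdot)\|_{TV}\le\tau .$$

For the analysis only, number the arms so that their stationary means satisfy $\mu_1\ge\dots\ge\mu_N$. Put $\Delta=\mu_M-\mu_{M+1}$. The *memory* of arm $a$ is
$$\rho_a=\big|\mathbb E[X_0X_1]-\mathbb E[X_0X_2]\big|,$$
where $(X_i)$ is its stationary chain. An i.i.d. arm has no memory. An arm on $\{0,1\}$ with mean $p$ and second eigenvalue $\lambda$ has memory $p(1-p)|\lambda|(1-\lambda)$.

The *loss* of a slot is $\sum_{a\le M}\mu_a$ minus the sum of the means of the engaged arms. It is nonnegative. The regret $r(T)$ is the expected total loss in $T$ slots.

As in [1], this omits a transient term. Whether colliding players share the reward or forfeit it, the expected shortfall in actual reward lies between $r(T)-N\tau$ and $r(T)+N\tau+MT\Pr[\text{some collision}]$ (see Appendix A).

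Given $\rho\in[0,1/2]$, set
$$\delta=\max\{\rho,T^{-1/2}\}.$$
A *ladder* is a sequence $1=\Delta_0>\dots>\Delta_J=\delta$ with $\Delta_{j+1}\le\Delta_j/2$. Its *profile* is the nonincreasing function
$$f(x)=\min\Big\{\frac1x,\sqrt T\Big\}+\max_{j<J:\ \Delta_j\ge x}\frac1{\Delta_j\Delta_{j+1}},\qquad 0\le x\le 1.$$

### B. A Policy with an Epoch Structure

**Nodes.** A *node* is a pair $(A,U)$ of disjoint sets of accepted and undecided arms with $|A|<M\le|A\cup U|$. It is *terminal* if $|A\cup U|=M$. The *root* is $(\emptyset,\{1,\dots,N\})$.

Each player keeps a path of nodes starting at the root, along which $A$ grows and $A\cup U$ shrinks. The last node is the player's current node. Its index on the path is the player's *depth*, the root having depth $0$.

**Seatings.** A *seating* is a one-to-one map from players to arms. It *fits* $(A,U)$ if its range contains $A$ and lies in $A\cup U$. Given a path $(A_d,U_d)$ and a *favored pair* $(k,a)$ of a player and an arm, define seatings as follows. All choices are made by a fixed common rule.

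- The seating $s_0$ satisfies $s_0(k)=a$.
- For $d\ge1$, choose an $M$-set $S_d$ with $A_d\subseteq S_d\subseteq A_d\cup U_d$ that contains $a$ if $a\in A_d\cup U_d$. Under $s_d$, players whose arm under $s_{d-1}$ lies in $S_d$ keep it. The other players take the remaining arms of $S_d$.

A player $l$ at depth $d$ plays $s_d(l)$. In particular, the favored player $k$ plays $a$ whenever $a\in A\cup U$ at its current node.

**Epochs and phases.** Epoch $n=0,1,\dots$ has precision $\epsilon_n=2^{-n}$. It consists of blocks of $2b_n+2$ slots, where
$$b_n=\lceil 8\tau^24^n\log(6T^2)\rceil .$$
Let $n_0=0$. For $1\le j<J$, let $n_j$ be the first epoch with $\epsilon_n\le\Delta_j/64$. Phase $j$ starts at epoch $n_j$, and the last phase, $J-1$, runs until time $T$. The policy does not use $\Delta_J$.

Phase $j$ has widths $w_0=1$ and $w_d=\Delta_j128^{1-d}$ for $d\ge1$. For each phase the shared seed supplies:

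- a threshold $\theta_j$, uniform on $[\Delta_j/8,\Delta_j/4]$;
- for each $d\ge1$, a uniformly shifted grid $G_d\subset\mathbb R$ of spacing $w_d$.

Note that $\theta_{j+1}\le\theta_j$.

**Gap estimates.** For each arm a player stores the interval $\hat\mu_a\pm\epsilon_n$ from the last epoch $n$ in which it estimated that arm. Let $g^-$ be the $M$th largest lower endpoint minus the $(M+1)$th largest upper endpoint. Let $g^+$ be the $M$th largest upper endpoint minus the $(M+1)$th largest lower endpoint.

The policy is given in Fig. 1. If an instruction is undefined, the player acts arbitrarily.

---

**Fig. 1. Epoch $n$ for a player at node $(A,U)$ and depth $d$.** Write $\epsilon=\epsilon_n$ and $b=b_n$.

**1. Sampling.** There is one block for each favored pair $(k,a)$. If $a\in A\cup U$ for player $k$, it observes consecutive states $X_0,X_1,\dots$ and computes
$$\hat\mu_a=\frac1b\sum_{i=1}^bX_i,\qquad \hat\rho_a=\Big|\frac1b\sum_{i=1}^bX_{i-1}X_i-\frac1b\sum_{i=1}^bX_{2i-2}X_{2i}\Big|.$$

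**2. Deciding to signal.** In the last phase, player 1 sends a message if all of the following hold:

- its node is not terminal, and its path is the same as in epoch $n-1$;
- neither rule (F) nor rule (R) of Step 4 applies to it;
- $8\epsilon\le w_{d+1}$;
- some arm $a^*\in U$ has $\hat\rho_{a^*}>6\epsilon$.

Let $\nu$ be its $(M-|A|)$th largest estimate in $U$. The message is the node
$$A'=A\cup\{a\in U:\hat\mu_a>\nu+6\epsilon\},\qquad U'=\{a\in U:|\hat\mu_a-\nu|\le6\epsilon\},\tag{1}$$
written as $2N$ indicator bits. These bits are not all zero.

**3. Signaling.** For each $k\ge2$ and each arm $a$ there are $2N+1$ blocks, numbered $0,\dots,2N$. Odd slots favor $(k,a)$ and even slots favor $(1,a)$.

If player 1 is sending, $a=a^*$, and bit $i$ is one, then in the even slots of block $i$ it plays an arm of $U$ that is vacant in its seating. There are no other departures from the seatings.

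If $a\in U$ for player $k$, it computes $\frac1b\sum_{l=1}^bY_{l-1}Y_l$ in each block, where $Y_0,\dots,Y_b$ are its observations in odd slots. It reads bit $i$ as one if the values for blocks $i$ and $0$ differ by more than $2\epsilon$. A nonzero word is a received message.

**4. Updating.** A *finished* player never changes its path. For the other players, let $j$ be the phase of epoch $n+1$. If that epoch starts a phase, cut the path back to the root and consider only (F). Otherwise use the first applicable rule, if any.

- **(M)** If a message was sent or received, append its node.
- **(F)** At the root, if $g^->\theta_j+4\epsilon$, append $(\emptyset,S)$ and become finished. Here $S$ consists of the $M$ arms with the largest lower endpoints.
- **(R)** Suppose the node is not terminal and each $\hat\mu_a$, $a\in U$, is farther than $3\epsilon$ from $G_{d+1}$. If $d=0$, suppose also that $g^+<\theta_j-4\epsilon$. Find the grid cell containing the $(M-|A|)$th largest estimate in $U$. Append the node that accepts the arms of $U$ above this cell, keeps those in it undecided, and drops those below it.

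---

### C. Regret Analysis

**Theorem 1.** *For every ladder and every instance, the policy has no collision with probability at least $1-1/T$. If $\rho_M\ge\rho$, then*
$$r(T)\le CM^2N^3\tau^2\log^2T\cdot f(\Delta).$$

*Proof:* See Appendix A.

With a single phase, the policy depends on neither the gap nor the memory. This gives the following.

**Corollary 1.** *One policy achieves, on every instance,*
$$r(T)\le CM^2N^3\tau^2\log^2T\cdot\min\Big\{\sqrt T,\ \frac1\Delta+\frac1{\rho_M}\Big\}.$$

The centralized rate is therefore attained whenever $\rho_M\ge\Delta$. For example, if $\Delta=\rho_M=T^{-1/4}$, the regret is $\tilde O(T^{1/4})$. On i.i.d. arms with that gap, any policy with worst-case regret $\tilde O(\sqrt T)$ can be forced to lose $\tilde\Omega(\sqrt T)$ [12]. For $\rho=0$, Theorem 1 recovers the frontier of [12].

## III. Lower Bounds

### A. The Frontier Is Optimal

For a policy, let $\mathcal R_\rho(x)$ be its worst-case regret over instances with $\Delta\ge x$ and $\rho_M\ge\rho$.

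**Theorem 2.** *Let $\tau\ge2$, $c_0=1/(108\sqrt M)$ and $\delta\le c_0$. For every policy there is a ladder whose profile satisfies*
$$\mathcal R_\rho(x)\ge\frac{c\,f(x)}{M\log T}\qquad\text{for all }0<x\le c_0 .$$
*Moreover, if $\mathcal R_\rho(x)\le B/x+F$ for all $x$, with $B,F\ge0$, then*
$$B+F\ge \frac{c}{\delta\sqrt M\log T}.$$
*Both claims hold even if all arms are two-state chains with memory at least $\rho$.*

*Proof:* See Appendix B.

The lower bounds use one particular collision feedback. The colliding player of lowest index sees the state, and the others see independent draws from the stationary law. For i.i.d. arms this is the model of [12].

The feedback has no effect before the first collision. Hence, up to an additive $M$ in the regret, the lower bounds hold under *every* feedback for policies whose collision probability is at most $1/T$. We make no claim about policies that collide on purpose in order to observe a common state.

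### B. Memory in an Arbitrary Arm

Our policy signals on an arm that is nearly as good as its substitute. The next theorem shows that the rate $1/\rho$ depends on this.

**Theorem 3.** *Consider the instances with $\max_a\rho_a\ge\rho>0$.*

*(a) A policy that knows neither $\rho$ nor $\Delta$, and collides with probability at most $1/T$, achieves $r(T)=\tilde O(1/\Delta+1/\rho^2)$ on all of them.*

*(b) Let $N\ge M+2$, $\tau\ge2$ and $T\ge\rho^{-4}$. Suppose a policy achieves $r(T)\le B/\Delta+F$ on all of them, where $B\ge2$ and $B\log B\le c/\rho$. Then $F\ge c/(\rho^2B\log B)$.*

*Proof:* See Appendix C.

## IV. Conclusion

In the exogenous restless model, memory $\rho$ in the marginal arm confines the cost of having no communication to an effective horizon of $\rho^{-2}$. The price of decentralization is then $\tilde\Theta(\min\{1/\rho,\sqrt T\})$, and it is attained without knowing $\rho$. We have not optimized the factors in $N$, $\tau$ and $\log T$. We also leave open the frontier without a shared seed, and the frontier when passive arms continue to evolve.

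## Appendix A. Proof of Theorem 1

We first show that accurate statistics keep the players compatible. We then bound the time spent at each depth.

**Lemma 1.** *Let $Z_0,\dots,Z_b$ be a Markov chain with kernel $Q\in\{P_a,P_a^2\}$ and any initial law, where $b=b_n$. Let $\phi(x,y)\in[0,1]$ have stationary mean $\bar\phi$. Then*
$$\Pr\Big[\Big|\frac1b\sum_{i=1}^b\phi(Z_{i-1},Z_i)-\bar\phi\Big|>\epsilon_n\Big]\le\frac1{3T^2}.$$

*Proof.* Put $u(x)=\sum_yQ(x,y)\phi(x,y)$ and $h=\sum_{m\ge0}(Q^mu-\bar\phi)$. Then $h-Qh=u-\bar\phi$ and $\max h-\min h\le\tau$. The variables
$$\phi(Z_{i-1},Z_i)-\bar\phi+h(Z_i)-h(Z_{i-1})$$
are martingale differences whose conditional ranges have length at most $2\tau$. Their sum differs from $\sum_i(\phi(Z_{i-1},Z_i)-\bar\phi)$ by at most $\tau\le b\epsilon_n/2$. The Azuma–Hoeffding inequality gives the bound $2\exp(-b\epsilon_n^2/8\tau^2)\le1/(3T^2)$. ∎

Take $Q=P_a$ and $\phi(x,y)=x$. Since a passive arm is frozen, the terms in $h$ telescope over all slots in which arm $a$ is engaged. The expected sum of its states in those slots is thus within $\tau$ of $\mu_a$ times their expected number. This proves the comparison with actual rewards in Sec. II-A.

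Call a node *valid* if the arms in $A$ have means greater than $\mu_M$ and the arms outside $A\cup U$ have means less than $\mu_M$. Arm $M$ then lies in $U$, and $\mu_M$ is the $(M-|A|)$th largest mean in $U$. The node has *radius $w$* if $|\mu_a-\mu_M|\le w$ for all $a\in U$.

**Lemma 2.** *(a) Suppose all players follow one path and have depths in $\{d,d+1\}$. Then the arms prescribed by their seatings are distinct and fit the node at depth $d$.*

*(b) A seating that fits a valid terminal node has loss zero. If a valid nonterminal node has radius $w$, then $\Delta\le w$, and a seating that fits it has loss at most $2Mw$.*

*Proof.* (a) The arm $s_{d+1}(l)$ either equals $s_d(l)$ or lies outside the range of $s_d$. Any mixture of the two seatings is therefore one-to-one. Both seatings use only $A_d\cup U_d$, and they assign $A_d$ to the same players.

(b) The range of the seating and the set $\{1,\dots,M\}$ both lie between $A$ and $A\cup U$. They coincide at a terminal node, and otherwise differ only within $U$. A nonterminal node has an arm $a>M$ in $U$, so $\Delta\le\mu_M-\mu_a\le w$. ∎

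Call an empirical average computed in epoch $n$ *accurate* if it is within $\epsilon_n$ of its stationary value.

**Lemma 3.** *As long as all averages computed so far are accurate, the following hold.*

1. *The players' paths are prefixes of one path of valid nodes. Its node at depth $d$ is terminal or has radius $w_d$.*
2. *Depths differ by at most one. If they differ, the deeper node was first entered at the end of the previous epoch, by (F) or (R). The other players enter it at the end of the current epoch, unless a new phase cuts all paths back.*
3. *A message is sent only when all players are at the same node. Every message sent is received correctly, and no other is received.*
4. *There is no collision, and the arms played fit the node of the shallowest player.*

*Proof.* Accuracy gives $g^-\le\Delta\le g^+$. A player who spends epoch $n$ at the root refreshes all its intervals, so at the end of that epoch
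$$g^-\ge\Delta-4\epsilon_n,\qquad g^+\le\Delta+4\epsilon_n.\tag{2}$$
We use induction on the epoch. All players start at the root, which is valid and has radius $1$.

*Each rule gives a valid node.* Under (F), $g^->0$, so $S=\{1,\dots,M\}$. Under (R), each estimate in $U$ lies in the same cell as the true mean. The new node is then determined by the true means, is valid, and has radius $w_{d+1}$. At the root, (F) implies $\Delta>\theta_j$ and (R) implies $\Delta<\theta_j$. Thus players who leave a node by these rules enter the same child.

In (1), $|\nu-\mu_M|\le\epsilon_n$. Arms removed from $U$ are more than $4\epsilon_n$ from $\mu_M$, on the correct side. Arms kept in $U$ are within $8\epsilon_n\le w_{d+1}$ of $\mu_M$.

*Lagging players catch up.* Suppose some player used (R) at the end of epoch $n-1$. The true means in $U$ are then farther than $2\epsilon_{n-1}=4\epsilon_n$ from the grid. Their estimates in epoch $n$ are therefore farther than $3\epsilon_n$ from it. If the node is the root, we also have $\Delta<\theta_j-8\epsilon_n$, and (2) gives $g^+<\theta_j-4\epsilon_n$. So (R) applies to every lagging player, unless a new phase starts.

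If instead the player used (F), then $\Delta>\theta_j+8\epsilon_n$. By (2), every lagging player has $g^->\theta_j+4\epsilon_n$ and finishes. This remains true if a new phase starts, since the thresholds decrease.

*Messages are safe.* Suppose the depths differ. If player 1 is deeper, its path has just changed. If it is shallower, (F) or (R) applies to it. In neither case does it send. Hence it sends only when all players use the same seating. Moving from $a^*\in U$ to a vacant arm of $U$ gives another seating that fits the node. Together with Lemma 2(a), this proves item 4.

*Messages are read correctly.* Consider the signaling blocks of $(k,a)$, with $a$ undecided for player $k$. In each block, $a$ is engaged in all even slots or in none. Player $k$ accordingly sees a chain with kernel $P_a^2$ or $P_a$.

A block in which player 1 follows its seating has the same kernel as block $0$. The two averages then differ by at most $2\epsilon_n$. A block in which player 1 leaves $a^*$ has kernel $P_{a^*}$, while block $0$ has kernel $P_{a^*}^2$. Since $\rho_{a^*}\ge\hat\rho_{a^*}-2\epsilon_n>4\epsilon_n$, these averages differ by more than $2\epsilon_n$. This proves item 3.

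A message moves all players together. Without one, lagging players catch up and nobody descends more than one level. At the start of a phase, each player is at the root or finished. Items 1 and 2 therefore hold in the next epoch. ∎

While all earlier averages are accurate, Lemma 3 shows that the next block has no collision. Its actions are fixed at its start, so Lemma 1 applies conditionally on the past. At most $3T$ averages are computed. With probability at least $1-1/T$ all are accurate, which proves the collision claim.

The complementary event adds at most $M$ to the regret. From now on assume that all averages are accurate.

**Lemma 4.** *A phase $j$ with $\Delta_j<\Delta$ has no loss.*

*Proof.* Here $j\ge1$. Consider an unfinished player after the sampling step of epoch $n=n_j-1$. The $M$ best arms lie in its set $A\cup U$, so their lower endpoints are at least $\mu_M-2\epsilon_n$. Any other arm in $A\cup U$ has upper endpoint at most $\mu_M-\Delta+2\epsilon_n$.

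An arm $a\notin A\cup U$ was dropped by (R) or (M) at the end of an epoch $m$ in which this player estimated it. In both cases $\mu_M-\mu_a>4\epsilon_m$. For (R), this holds because a grid point separates the two means and is farther than $2\epsilon_m$ from each. The upper endpoint of $a$ is therefore at most
$$\mu_a+2\epsilon_m\le(\mu_a+\mu_M)/2\le\mu_M-\Delta/2.$$

Hence $g^-\ge\Delta/2-4\epsilon_n$. Since $\epsilon_n\le\Delta_j/32$, this exceeds $\Delta_j/4+4\epsilon_n\ge\theta_j+4\epsilon_n$. All players are thus finished when phase $j$ begins. ∎

Now fix a phase $j$ with $\Delta_j\ge\Delta$ that begins by time $T$. Let $\bar n-1$ be its last epoch begun by time $T$, and put $y=\epsilon_{\bar n}$. The length of epoch $n$ lies between $4^n$ and $K4^n$, where
$$K=CMN^2\tau^2\log T .$$
It follows that $\bar n\le C\log T$ and $y\ge T^{-1/2}/4$. If $j<J-1$, we also have $y\ge\Delta_{j+1}/128$.

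Define the *margin* $m_d$ as the least distance from any of the $N$ means to $G_{d+1}$. For $d=0$, take the minimum of this distance and $|\Delta-\theta_j|/2$. Put
$$x_d=\begin{cases}\max\{m_d/4,\ \min(\rho,w_{d+1})/8\},& j=J-1,\\ m_d/4,& j<J-1,\end{cases}\qquad z_d=\max\{x_d,y\}.$$
Let $e_d$ be the first epoch of the phase in which every player has depth at least $d$, or $\bar n$ if there is none. Thus $e_0=n_j$.

**Lemma 5.** *If the node at depth $d$ is not terminal, then*
$$4^{e_{d+1}}\le64\max\{4^{e_d},\,4z_d^{-2}\}.$$

*Proof.* Let $n^*$ be the first epoch with $\epsilon_{n^*}<x_d$, and put $n=\max\{e_d+1,n^*\}$. We show that $e_{d+1}\le n+2$. We may assume $n+2<\bar n$. By Lemma 3, it suffices that some player has depth at least $d+1$ in epoch $n+1$.

Suppose not. Then all players have depth $d$ in epochs $n-1$, $n$ and $n+1$. If $4\epsilon_n<m_d$, accuracy and (2) show that (F) or (R) applies at the end of epoch $n$, a contradiction.

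Otherwise we are in the last phase and $8\epsilon_n<\min(\rho,w_{d+1})$. Arm $M$ lies in $U$ and has $\hat\rho_M\ge\rho-2\epsilon_n>6\epsilon_n$. Player 1 therefore either uses (F) or (R), or sends a message. This is again a contradiction.

Since also $e_{d+1}\le\bar n$, we obtain $e_{d+1}\le\max\{e_d,\min(n^*,\bar n)\}+3$. Finally, $4^{\min(n^*,\bar n)}\le4z_d^{-2}$. ∎

Iterating Lemma 5 gives
$$4^{e_{d+1}}\le64^{d+1}4^{n_j}+4\sum_{i\le d}64^{d+1-i}z_i^{-2}.$$
By Lemmas 2 and 3, the total loss while the smallest depth is $d$ is at most $2Mw_dK4^{e_{d+1}}$. It is zero unless that node is nonterminal, which requires $w_d\ge\Delta$. The widths satisfy $\sum_{d\ge i}64^{d-i}w_d\le129w_i$. The loss of the phase is therefore at most
$$CMK\Big(4^{n_j}+\sum_{d\le\bar n:\ w_d\ge\Delta}w_dz_d^{-2}\Big).\tag{3}$$

This bound is random only through the shared seed. The uniform shifts and the uniform threshold give $\Pr[m_d\le u]\le CNu/w_{d+1}$. For every $\zeta>0$, it follows that
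$$\mathbb E\big[\max\{m_d,\zeta\}^{-2}\big]=\int_\zeta^\infty\frac{2\Pr[m_d\le u]}{u^3}\,du\le\frac{CN}{w_{d+1}\zeta}.\tag{4}$$

We have $z_d\ge c\max\{m_d,\zeta_d\}$, where
$$\zeta_d=\begin{cases}\max\{\min(\rho,w_{d+1}),\,T^{-1/2}\},& j=J-1,\\ \Delta_{j+1},& j<J-1.\end{cases}$$
In the last phase $w_1=\Delta_{J-1}\ge\rho$, so $\zeta_0=\Delta_{j+1}$ in every phase. We now bound the terms of (3), using (4).

- The first term is $4^{n_j}\le C/\Delta_j^2\le C/(\Delta_j\Delta_{j+1})$.
- The term $d=0$ has expectation at most $CN/(\Delta_j\Delta_{j+1})$.
- A term $d\ge1$ has $w_d/w_{d+1}=128$ and $w_{d+1}\ge\Delta/128$. Its expectation is at most $CN/\zeta_d\le CN(1/\Delta_{j+1}+\min\{1/\Delta,\sqrt T\})$. The second summand is needed only in the last phase.

There are at most $C\log T$ terms in each phase, and $1/(\Delta_j\Delta_{j+1})$ grows at least geometrically in $j$. Summing over the phases with $\Delta_j\ge\Delta$ gives $r(T)\le CMKN\log T\cdot f(\Delta)$. This proves Theorem 1. ∎

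## Appendix B. Proof of Theorem 2

We use arms on $\{0,1\}$, started in stationarity, with
$$P(x,1)=(1-\lambda)p+\lambda x,\qquad p\in[1/4,3/4],\qquad\lambda=12\rho\le1/2 .$$
Such an arm has mean $p$, memory at least $\rho$, and mixing bound $2$. The collision feedback is that of Sec. III-A. We repeatedly use Pinsker's inequality and the bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ for Bernoulli laws.

The *reference system* has the same means and $\lambda=0$. Its observations are fresh independent samples. Given the shared seed, the players' histories in this system are independent.

**A loop of instances.** Fix $0<\alpha\le1/4$ and an odd integer $L\ge3$. There are $M-2$ high arms of mean $3/4$, $N-M-1$ low arms of mean $1/4$, and three special arms with means $\frac12+\alpha v_i$. The vector $v$ ranges over the three edges
$$(1,u,1-u),\qquad(1-u,1,u),\qquad(u,1-u,1),\qquad u\in\{0,\tfrac1L,\dots,1\}.$$
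Any two edges share an endpoint, so the loop has $3L$ points. The gap at a point is $\alpha|2u-1|$. It takes the values $\alpha i/L$ for odd $i\le L$, each at most six times. Hence
$$\sum_{\text{points}}\frac1{\text{gap}}\le\frac{6L(1+\log L)}\alpha.\tag{5}$$
Put $T_0=\lfloor L^2/(96\alpha^2)\rfloor\ge1$. The next lemma is a form of the obstruction in [12].

**Lemma 6.** *Fix the shared seed and a slot $t\le T_0$. At some point of the loop, the reference system has loss at least $\alpha/2$ in slot $t$ with probability at least $1/3$.*

*Proof.* Call the high arms *essential* at every point, and special arm $i$ essential on the edge where $v_i=1$. If an essential arm is not played by exactly one player, the loss is at least $\alpha/2$. Suppose the lemma fails. Then at every point, each essential arm is played by exactly one player with probability greater than $2/3$.

We claim that some player chooses this arm with probability greater than $2/3$. Otherwise some group of players uses the arm with probability in $[1/3,2/3]$: take a single player if possible, and else add players one at a time until the probability reaches $1/3$. By independence, exactly one of this group and its complement uses the arm with probability at most $2/3$. This is a contradiction. Call the player given by the claim a *holder* of the arm.

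At adjacent points the means differ by at most $\alpha/L$. The divergence between the two laws of one player's history is at most $\frac{16}3T_0\alpha^2/L^2\le1/18$. Their total variation distance is thus at most $1/6$.

Suppose an arm had different holders at equal or adjacent points. At one of these points both players would choose it with probability greater than $\frac23\cdot\frac12=\frac13$, which is impossible. Each high arm therefore has one holder along the whole loop, and each special arm has one holder along its edge.

Any two of these $M+1$ arms are essential at a common point, where one player cannot hold both. This requires $M+1$ players, a contradiction. ∎

**Adding memory.** Fix the seed and a point of the loop. Give the parameter $\lambda$ to some of the arms, and let $V$ count their transitions in the first $T_0$ slots. Each transition has divergence at most $3\lambda^2$ from its counterpart in the reference system. By the chain rule,
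$$\mathrm{KL}(\text{actual}\,\|\,\text{reference})\le3\lambda^2\,\mathbb E[V\mid\text{seed}],\tag{6}$$
where the expectation is taken in the actual system.

Suppose (6) is at most $1/18$ at every point. Then the event in Lemma 6 has probability at least $1/6$ in the actual system. Summing over slots gives
$$\sum_{\text{points}}r(T_0\mid\text{seed})\ge\frac{\alpha T_0}{12}\ge\frac{cL^2}\alpha.\tag{7}$$

**One step of the ladder.** Give memory to all arms and take $\alpha=1/4$. For $\delta\le x\le c_0$, let $L$ be the largest odd integer at most $1/(36x\sqrt M)$. Then $L\ge3$, $L\ge1/(72x\sqrt M)$ and $T_0\le L^2/6\le T$.

Since $V\le MT_0$, the bound (6) is at most $72M\rho^2L^2\le1/18$. So (7) holds for every seed. Average over the seed and compare with (5). Some point has a gap $x'$ satisfying
$$9x\le\frac1{4L}\le x'\le\frac14,\qquad x'\,\mathcal R_\rho(x')\ge\frac{cL}{1+\log L}\ge\frac c{x\sqrt M\log T}.\tag{8}$$
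Taking $x=\delta$ proves the bound on $B+F$.

**The ladder.** Start from $x_0=\delta$ and apply (8) repeatedly. This gives $x_0<x_1<\dots<x_J$, where $x_J$ is the first term above $c_0$. Set $\Delta_0=1$ and $\Delta_j=x_{J-j}$ for $j\ge1$. This is a ladder.

If $j<J$ and $x\le\min\{c_0,\Delta_j\}$, then $x\le x_{J-j}$. By monotonicity and (8),
$$\mathcal R_\rho(x)\ge\frac c{\sqrt M\log T}\cdot\frac1{\Delta_j\Delta_{j+1}}.\tag{9}$$

**The centralized term.** Let $T^{-1/2}\le x\le c_0$. Take $M-1$ arms of mean $3/4$, two arms of means $\frac12+x$ and $\frac12$, and all others of mean $1/4$. Give every arm the parameter $\lambda$. Form a second instance by exchanging the two middle arms.

Each initial state of a middle arm, each transition and each extra collision sample contributes divergence at most $10x^2$. The divergence over $t\ge1$ slots is therefore at most $20Mx^2t$. For $t=\lfloor1/(40Mx^2)\rfloor\in[1,T]$, the total variation distance is at most $1/2$.

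No set of engaged arms is optimal for both instances, and a nonoptimal set loses at least $x$. One of the instances thus has regret at least $xt/4\ge c/(Mx)$. By monotonicity,
$$\mathcal R_\rho(x)\ge\frac cM\min\{1/x,\sqrt T\}\qquad\text{for all }0<x\le c_0.$$
Together with (9), this proves Theorem 2. ∎

## Appendix C. Proof of Theorem 3

**(a)** Use the blocks of Fig. 1 without phases and without rules (F) and (R). All players stay at the root until the first epoch $n^\circ$ in which player 1 finds an arm $a^*$ with $\hat\rho_{a^*}>6\epsilon_{n^\circ}$. It then sends the node (1) on that arm. The other players learn $a^*$ and $n^\circ$ from where and when the message arrives.

In each later epoch, the players sample at their common node, and player 1 sends a new node (1). These later messages use arm $a^*$, the seatings of the root, and the block length and reading threshold of epoch $n^\circ$. To signal, player 1 moves to any vacant arm.

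By Lemma 1, with probability at least $1-1/T$ every average is accurate to the precision that matches its block length. On this event $\rho_{a^*}>4\epsilon_{n^\circ}$, so all messages are read correctly, as in Lemma 3. The players always share one node and never collide.

Player 1 sends its first message at the latest when $8\epsilon_n<\rho$. The epochs up to that time lose at most $CMK/\rho^2$ in total. Each of the at most $C\log T$ later signaling steps obeys the same bound.

The node in epoch $n>n^\circ$ is valid and has radius $16\epsilon_n$. By Lemma 2(b), its sampling step loses at most $CMK2^n$, and loses nothing once $16\epsilon_n<\Delta$. Hence
$$r(T)\le CMK\big(1/\Delta+\rho^{-2}\log T\big).$$

**(b)** Use the loop of Appendix B, and give the parameter $\lambda=12\rho$ to one low arm only. Such an arm exists because $N\ge M+2$.

Let $L$ be the least odd integer above $C_1B\log B$, where $C_1$ is a large absolute constant, and put $\alpha=L^2\rho^2$. With a small enough constant in the hypothesis on $B$, we have $\alpha\le1/4$ and $\lambda\le1/2$. Also $T_0\le\rho^{-4}\le T$.

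Fix the seed. If (6) is at most $1/18$ at every point, then (7) shows that the regrets over the loop sum to at least $c/\rho^2$. Otherwise, at some point the low arm is engaged more than $1/(54\lambda^2)$ times in expectation. Each such slot loses at least $1/4$, so the same bound holds.

Average over the seed and use (5):
$$\frac c{\rho^2}\le\sum_{\text{points}}\Big(\frac B{\text{gap}}+F\Big)\le\frac{6B(1+\log L)}{L\rho^2}+3LF .$$
For $C_1$ large enough, the first term on the right is at most half of the left side. Hence $F\ge c/(L\rho^2)$, which proves the claim. ∎

## References

[1] H. Liu, K. Liu, and Q. Zhao, "Learning in a changing world: Restless multi-armed bandit with unknown dynamics," arXiv:1011.4969.

[2] V. Anantharam, P. Varaiya, and J. Walrand, "Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part II: Markovian rewards," *IEEE Trans. Automatic Control*, vol. 32, no. 11, pp. 977–982, 1987.

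[3] V. Moulos, "Finite-time analysis of round-robin Kullback–Leibler upper confidence bounds for optimal adaptive allocation with multiple plays and Markovian rewards," arXiv:2001.11201.

[4] D. Kalathil, N. Nayyar, and R. Jain, "Decentralized learning for multi-player multi-armed bandits," arXiv:1206.3582.

[5] I. Bistritz and A. Leshem, "Game of Thrones: Fully distributed learning for multi-player bandits," arXiv:1810.11162.

[6] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," *Proc. NeurIPS*, 2019.

[7] A. Proutiere and P.-A. Wang, "An optimal algorithm for multiplayer multi-armed bandits," arXiv:1909.13079.

[8] W. Huang, R. Combes, and C. Trinh, "Towards optimal algorithms for multi-player bandits without collision sensing information," *Proc. COLT*, 2022.

[9] A. Pacchiano, P. Bartlett, and M. I. Jordan, "An instance-dependent analysis for the cooperative multi-player multi-armed bandit," arXiv:2111.04873.

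[10] S. Bubeck and T. Budzinski, "Coordination without communication: Optimal regret in two players multi-armed bandits," *Proc. COLT*, 2020, arXiv:2002.07596.

[11] S. Bubeck, T. Budzinski, and M. Sellke, "Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions," *Proc. COLT*, 2021, arXiv:2011.03896.

[12] A. Liu and M. Sellke, "The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication," *Proc. COLT*, 2022, arXiv:2202.09653.

[13] H. Wu, G. Chen, and D. Gündüz, "Actions speak louder than words: Rate-reward trade-off in Markov decision processes," arXiv:2502.03335.
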